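# Network Design with Unit Fixed Reload Costs: Tight Bounds for Two-Way Converters and Fourteen or More Colors

Claude

*Autonomous unpublished manuscript*

**A network built from several technologies needs converters wherever traffic changes technology. Gamvros, Gouveia, and Raghavan modeled the placement of converters on a colored graph and left the complexity of the problem open. We show that it is NP-complete with two colors, and we determine how far their linear programming bound can be improved. Our main results assume unit fixed costs, demands between all pairs of nodes, two-way converters, and a fixed number $k\ge14$ of colors. In this setting the integrality gap of the colored graph model is exactly $k$. We give a polynomial algorithm with ratio $k/2$, and show that under the Unique Games Conjecture every smaller ratio is NP-hard to achieve. The algorithm rests on a strengthening of Lovász's theorem on covers of $k$-partite hypergraphs: for $k\ge14$, his factor $k/2$ also pays for connecting the cover. For one-way converters and $k\ge3$, the gap lies between $k/2$ and $k/2+4$. We also bound the gap for general demands and location dependent costs.**

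**Keywords:** fixed reload costs; network design; integrality gap; approximation threshold; connected covers; partite hypergraphs

## 1. INTRODUCTION

Consider a carrier whose fiber, satellite, and radio links are already in place. Traffic can pass from one kind of link to another only at sites that have a suitable converter, and a converter is paid for once, however much traffic it carries. The carrier wants its customers to reach one another using as few converters as possible. The same question arises in locating transfer terminals for intermodal freight.

Gamvros, Gouveia, and Raghavan [7, Section 6.6] introduced this question as the fixed cost case of the reload cost uncapacitated network design problem (RCUNDP). Of two interpretations of a fixed reload cost, they prefer the one in which a reload is charged only if some commodity uses it. They model this interpretation and state that its complexity is open.

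Formally, we are given a connected graph $G$ with at least two nodes, a color in $\{1,\dots,k\}$ for each edge, and a set of demand pairs. Parallel edges are allowed. The *colored graph* has one layer per color, containing the edges of that color and copies of their ends. A *converter* joins two copies of the same node. We seek a minimum set of converters such that, for each demand $(s,t)$, some copy of $s$ can reach some copy of $t$. As in the COLORED-GRAPH model of [7], routes are paths of the colored graph, so a route may meet a node of $G$ in several colors.

The model of [7] has a variable for each ordered pair of colors at a node, which corresponds to *one-way* converters. Identifying opposite variables and charging them once gives *two-way* converters. We treat both versions. Their optimal values are $\mathrm{OPT}_1$ and $\mathrm{OPT}_2$, and their linear programming bounds are $\mathrm{LP}_1$ and $\mathrm{LP}_2$. The *gap* is the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances with $k$ colors and positive optimum. Until Section 5, every converter costs 1, there are no other costs, and every ordered pair of nodes is a demand.

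Reload costs are due to Wirth and Steffan [16], and Galbiati et al. [6] studied flow independent charges on arborescences. The closest work we know is by Bellitto and Bergougnoux [3]. Their minimum connecting transition set problem is our two-way problem when all edges have different colors. They prove NP-hardness, which settles the case of unboundedly many colors, and give a $3/2$-approximation for their special case. Our two-way problem is also a case of set connectivity, for which Chekuri et al. [4] give a polylogarithmic approximation.

A second related subject is the covering of $k$-partite hypergraphs. Lovász [11] proved that the cover number is at most $k/2$ times its fractional value, and Aharoni et al. [2] showed that this factor is tight. Guruswami et al. [10] proved matching hardness under the Unique Games Conjecture (UGC). A proof of the conjecture has recently been announced [12], but we keep the hypothesis explicit. Our lower bounds for unit costs are reductions from [2, 10]. For the upper bounds we need *connected* covers, studied by Savage [14] in graphs and by Escoffier et al. [5] in hypergraphs. Connecting a given cover can nearly double its size. Our main technical result is that, for $k\ge14$, a well chosen cover can be connected within Lovász's bound.

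Section 2 proves NP-completeness and the lower bounds. Section 3 proves the covering theorem. Section 4 uses it to show that, for two-way converters and $k\ge14$, the gap is exactly $k$ and ratio $k/2$ is achievable; it also treats one-way converters and smaller $k$. Section 5 considers other demands and costs, and Section 6 lists what remains open.

## 2. COMPLEXITY OF THE RCUNDP

### 2.1. The Island Graph

An *island* is a connected component of one layer of the colored graph. Let $W$ be the set of islands, and let $S_i$ be the set of islands containing a copy of node $i$. Each $S_i$ is nonempty and has at most one island of each color. The *island graph* $\Gamma$ has vertex set $W$, and two islands are adjacent when they lie in a common $S_i$. It is connected because $G$ is.

A design is now a set of edges of $\Gamma$, or of arcs in the one-way case. It serves $(s,t)$ if it contains a path, possibly of length zero, from $S_s$ to $S_t$.

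In the COLORED-GRAPH relaxation the edge variables are free of cost and can be set to 1. A unit flow then moves freely within an island. By the max-flow min-cut theorem, $\mathrm{LP}_2$ is the minimum total value of a vector $v\ge0$ on the edges of $\Gamma$ such that

$$v(\delta(A))\ge1\quad\text{for all demands }(s,t)\text{ and all }A\text{ with }S_s\subseteq A\subseteq W\setminus S_t. \tag{2.1}$$

For $\mathrm{LP}_1$, the vector is defined on arcs and $\delta(A)$ is replaced by the set $\delta^+(A)$ of arcs leaving $A$.

All hypergraphs below have nonempty edges. A hypergraph is *$k$-partite* if it comes with a $k$-coloring of its vertices in which no edge repeats a color. A *cover* is a vertex set meeting every edge. A *fractional cover* is a vector $x\ge0$ with $x(e)\ge1$ for every edge $e$. Their minimum sizes are denoted by $\tau$ and $\tau^*$.

### 2.2. Two Colors

Let $B$ be a connected bipartite graph with at least three vertices, and color its sides 1 and 2. Regard its edges as a family of sets. To build $G$, create two nodes for each set in the family. For each vertex $w$ of $B$, run a path in the color of $w$ through all nodes whose set contains $w$. These paths are the islands, and $\Gamma=B$.

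A spanning tree of a connected vertex cover of $B$ is a feasible two-way design. Conversely, if a feasible design contains an edge $ww'$, then its component containing $\{w,w'\}$ meets every edge of $B$ and is a connected vertex cover. If the empty design is feasible, the edges of $B$ pairwise intersect and $B$ is a star. Thus $\mathrm{OPT}_2+1$ is the minimum size of a connected vertex cover, which is NP-hard to compute in bipartite graphs [5].

For one-way converters, add all singletons to the family. A design is then feasible exactly when it is a strongly connected digraph spanning $B$. Hence $\mathrm{OPT}_1=|V(B)|$ exactly when $B$ is Hamiltonian, which is NP-complete to decide [8]. Membership in NP is clear in both cases, and we obtain the following.

**Proposition 2.1.** *With unit fixed costs and all-pairs demands, the decision version of the RCUNDP is NP-complete for two colors, with either kind of converter.*

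### 2.3. Hardness of Approximation

Let $k\ge3$, and let $F$ be a $k$-partite hypergraph with at least one edge. Write $\tau=\tau(F)$ and $\tau^*=\tau^*(F)$. Let $F^+$ consist of $k$ disjoint copies of $F$, one for each cyclic shift of the colors, so that $\tau(F^+)=k\tau$. Add three *hubs* $b_1,b_2,b_3$ of colors $1,2,3$. For each vertex $w$ of $F^+$, fix a hub $b(w)$ of a different color.

The graph $G(F)$ has the following nodes, each with a prescribed set:

i. for each hub $b$, a node $p_b$ with set $\{b\}$;

ii. a node $o$ with set $\{b_1,b_2,b_3\}$;

iii. for each vertex $w$ of $F^+$, a node $p_w$ with set $\{w,b(w)\}$;

iv. for each edge $e$ of $F^+$, a node with set $e$;

v. for any two vertices $w,w'$ of $F^+$ with different colors, a node with set $\{w,w',b\}$, where $b$ is a hub of a third color.

For each hub or vertex $u$, join $p_u$ in the color of $u$ to every other node whose set contains $u$. No prescribed set repeats a color, so these stars are exactly the islands, and the prescribed sets are the sets $S_i$. The graph is simple and connected.

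In a feasible design, the islands reachable from $b_1$ include a cover of $F^+$, because $p_{b_1}$ must reach every node of type iv. So at least $k\tau$ converters are needed.

Conversely, the $k$ copies of a minimum cover of $F$ form a cover $X$ of $F^+$ with exactly $\tau$ vertices of each color. By (v), there is a directed cycle through $X$ that takes the colors in rotation. Add a directed triangle on the hubs, and both arcs between one $w\in X$ and $b(w)$. The result is strongly connected and meets every $S_i$. Therefore

$$k\tau\le \mathrm{OPT}_2\le \mathrm{OPT}_1\le k\tau+5. \tag{2.2}$$

Guruswami et al. [10] prove, for every $\varepsilon>0$, that it is NP-hard to approximate the cover number of a $k$-uniform $k$-partite hypergraph with given partition within $k/2-1+1/(2k)-\varepsilon$ when $k\ge4$. Under the UGC, the factor is $k/2-\varepsilon$ for $k\ge3$. (Vertex weights are removed by the usual replication of vertices.) Taking disjoint copies of $F$ makes the constant in (2.2) negligible, which gives the next statement.

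**Proposition 2.2.** *Fix $k\ge3$ and $\varepsilon>0$. Under the UGC, it is NP-hard to approximate $\mathrm{OPT}_1$ or $\mathrm{OPT}_2$ within $k/2-\varepsilon$. For $k\ge4$, the factor $k/2-1+1/(2k)-\varepsilon$ is NP-hard unconditionally.*

The two-way bound also holds if routes must be elementary paths of $G$. Indeed, attach each node of type iv to a node $p_w$ with $w\in X$, each node of type iii or v to the center of its hub, and the three hub centers to $o$. All paths of this spanning tree are served by $k\tau+3$ converters.

### 2.4. Instances with a Large Gap

We now bound the relaxation on $G(F)$. Copy an optimal fractional cover of $F$ to obtain a fractional cover $x$ of $F^+$. Every color has total value $\tau^*$. Put $D=(k-1)\tau^*$ and

$$v_{ww'}=\frac{x_wx_{w'}}{D},\qquad v_{w\,b(w)}=\frac{x_w}{D},\qquad v_{b_1b_2}=v_{b_1b_3}=1,$$

where $w,w'$ range over vertices of $F^+$ with different colors. All other values are zero. The total value is $k\tau^*/2+k/(k-1)+2$.

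Every $S_i$ can send one unit of flow to $b_1$. This is immediate if $S_i$ contains a hub. For an edge $e$ of $F^+$, choose numbers $0\le f_w\le x_w$ for $w\in e$ with sum 1. Each $w\in e$ sends $f_wx_{w'}/D$ to each $w'$ of another color, which is $f_w$ in total. A vertex $w'$ receives at most $x_{w'}/D$ and forwards it through $b(w')$ to $b_1$. No edge carries more than its value in either direction.

A cut in (2.1) separates $b_1$ from $S_s$ or from $S_t$, so $v$ is feasible. Placing the same values on both orientations gives a one-way solution. Hence

$$\mathrm{LP}_2\le k\tau^*/2+4,\qquad \mathrm{LP}_1\le k\tau^*+8. \tag{2.3}$$

For $F$ we use a version of the example in [2]. Let $m$ be even, and give each color $m$ vertices labeled $1,\dots,m$. The edges are the sets that repeat no color and have label sum at least $km/2$. Assigning $2\ell/(km)$ to label $\ell$ shows that $\tau^*\le m+1$. Given a cover, take the largest label outside it in each color, or 0 if there is none. These labels sum to less than $km/2$, and all larger labels are in the cover. So $\tau>km/2$. Letting $m$ grow in (2.2) and (2.3) proves the following.

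**Proposition 2.3.** *For $k\ge3$, the gap of the COLORED-GRAPH model is at least $k$ for two-way converters and at least $k/2$ for one-way converters.*

The enhanced forcing constraints of [7, Section 5.2] do not reduce these gaps. Each of them bounds the sum of two flow variables by an edge variable. If every edge of $G(F)$ is doubled and its flow is split equally, all flow variables on edges are at most $1/2$, and the constraints hold.

## 3. COVERS WITH FEW COMPONENTS

Call two vertices of a hypergraph *adjacent* if they share an edge. For a vertex set $C$, let $q(C)$ be the number of components and $\alpha(C)$ the independence number of the adjacency graph induced on $C$. Given a positive integer $\lambda$, we seek a cover with $|C|+\lambda q(C)\le(k/2)\tau^*$.

### 3.1. Redistributing Fractional Values

Consider a hypergraph on a vertex set $U$ whose edges have at most $r$ vertices, where $r\ge2\lambda+3$. Let $x\ge0$ be any vector on $U$. We construct a vector $z\ge0$ whose level sets $Z(\sigma)=\{i:z_i\ge\sigma\}$ satisfy

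$$\max_{i\in e}z_i\ge x(e)\quad\text{for every edge }e, \tag{3.1}$$

$$\int_0^\infty\bigl(|Z(\sigma)|+\lambda\,q(Z(\sigma))\bigr)\,d\sigma\le r\,x(U). \tag{3.2}$$

Without the term in $\lambda$, the choice $z=rx$ would do. To pay for that term, we save on the vertices that a search visits last, in the spirit of Savage's removal of leaves from a search tree [14]. Here the saving has to be made at all levels of $x$ simultaneously.

Both conditions can be established separately on each component of the adjacency graph, so assume it is connected. Number the vertices $1,\dots,n$ as follows. Vertex 1 is arbitrary. Each later vertex has the largest $x$-value among the unnumbered vertices adjacent to a numbered one. If $j<i$ are adjacent, then $i$ is a candidate at every step from $j+1$ to $i$. Therefore

$$x_l\ge x_i\quad\text{for all }l\text{ with }j<l\le i. \tag{3.3}$$

Fix $\theta>0$. A *run* is a maximal interval $I$ of consecutive numbers $i$ with $x_i\ge\theta$. Let $I^+$ be $I$ together with the number just before it, if there is one. The sets $I^+$ are pairwise disjoint, and (3.3) gives

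$$i\in I,\quad j<i,\quad j\text{ adjacent to }i\quad\Longrightarrow\quad j\in I^+. \tag{3.4}$$

Define

$$c_\theta(j)=\min\bigl\{r,\ |\{i\in I:i\ge j\}|\bigr\}\quad\text{for }j\in I^+,$$

and let $c_\theta(j)=0$ if $j$ lies in no $I^+$. Note that $c_\theta$ is nonincreasing along each $I^+$. Finally, put

$$z_j=\int_0^\infty c_\theta(j)\,d\theta .$$

The integrand changes only at values of $x$, so $z$ is computable in polynomial time.

To verify (3.1), let $j$ be the first vertex of an edge $e$. By (3.4), each $i\in e$ with $x_i\ge\theta$ lies in a run $I$ with $j\in I^+$. There is at most one such run, and $|e|\le r$. So at most $c_\theta(j)$ vertices of $e$ have value at least $\theta$. Integrating over $\theta$ gives $x(e)\le z_j$.

To verify (3.2), choose for each $i>1$ a neighbor $\pi(i)<i$, and use the convention $z_{\pi(1)}=c_\theta(\pi(1))=0$. For $\sigma>0$, the first vertex $i$ of a component of $Z(\sigma)$ satisfies $z_{\pi(i)}<\sigma\le z_i$. Writing $(a)_+=\max\{a,0\}$, we get

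$$\int_0^\infty q(Z(\sigma))\,d\sigma\le\sum_i\bigl(z_i-z_{\pi(i)}\bigr)_+\le\int_0^\infty\sum_i\bigl(c_\theta(i)-c_\theta(\pi(i))\bigr)_+\,d\theta .$$

Since $\int_0^\infty|Z(\sigma)|\,d\sigma=\sum_iz_i$, the left side of (3.2) is at most

$$\int_0^\infty\sum_i\Bigl[c_\theta(i)+\lambda\bigl(c_\theta(i)-c_\theta(\pi(i))\bigr)_+\Bigr]\,d\theta. \tag{3.5}$$

For fixed $\theta$, only vertices of the sets $I^+$ contribute. Take a run $I$ of length $L$, and let $\ell=\min\{r,L\}$. The values $c_\theta(i)$ for $i\in I$ sum to $r(L-\ell)+\ell(\ell+1)/2$. The number before $I$, if present, adds $\ell$.

If $i\in I^+$ is not the first element of $I^+$, then $i\in I$, and $\pi(i)\in I^+$ by (3.4). Its difference term therefore vanishes. The difference term of the first element contributes at most $\lambda\ell$. The total contribution of $I^+$ is thus at most

$$r(L-\ell)+\ell\Bigl(\frac{\ell+1}{2}+1+\lambda\Bigr)\le rL,$$

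because $(r+1)/2+1+\lambda\le r$. The integrand of (3.5) is consequently at most $r\,|\{i:x_i\ge\theta\}|$, whose integral is $r\,x(U)$. We have proved the following.

**Proposition 3.1.** *Suppose all edges have at most $r$ vertices and $r\ge2\lambda+3$. For every $x\ge0$, a vector $z\ge0$ satisfying (3.1) and (3.2) can be found in polynomial time.*

### 3.2. Rounding by Groups of Colors

We now apply the correlated thresholds behind Lovász's theorem [2, 11] to groups of colors, using $z$ in place of $x$. Let $x$ be an optimal fractional cover of a $k$-partite hypergraph, where $k\ge2$. Delete the vertices with $x_w=0$ from the vertex set and from the edges.

Divide the colors into groups whose sizes $r_j$ are as equal as possible, using two groups if $k$ is even and three if $k$ is odd. Put $a_j=2r_j/k$. We need random thresholds with

$$\sigma_j\text{ uniform on }[0,a_j],\qquad \sum_j\sigma_j=1. \tag{3.6}$$

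For even $k$, take $\sigma_1$ uniform on $[0,1]$ and $\sigma_2=1-\sigma_1$. For odd $k$, the numbers $\mu_j=1-a_j$ are positive and sum to 1. Let

$$P_1=(0,a_2,\mu_2),\qquad P_2=(\mu_3,0,a_3),\qquad P_3=(a_1,\mu_1,0).$$

Choose one of the segments $P_1P_2$, $P_2P_3$, $P_3P_1$ with probabilities proportional to $1/\mu_2$, $1/\mu_3$, $1/\mu_1$, and take a uniform point on it. Its coordinates sum to 1. On the first two segments $\sigma_1$ ranges over $[0,\mu_3]$ and $[\mu_3,a_1]$. These intervals have lengths $\mu_3$ and $\mu_2$, so they receive equal densities. On the third segment $\sigma_1$ is uniform on $[0,a_1]$. The other coordinates follow by cyclic symmetry, and (3.6) holds.

Let $U_j$ be the set of vertices with colors in group $j$. The nonempty sets $e\cap U_j$ form a hypergraph whose edges have at most $r_j$ vertices. If $k\ge6\lambda+8$, then every $r_j$ is at least $2\lambda+3$. Apply Proposition 3.1 to each group, obtaining level sets $Z_j$, and let

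$$C=\bigcup_j Z_j(\sigma_j).$$

With probability 1 all thresholds are positive. Every edge $e$ has $x(e)\ge1=\sum_j\sigma_j$, so $x(e\cap U_j)\ge\sigma_j$ for some $j$. By (3.1), $C$ is a cover. Taking a union can only merge components, so (3.2) gives

$$\mathbb E\bigl[|C|+\lambda q(C)\bigr]\le\sum_j\frac{r_j\,x(U_j)}{a_j}=\frac k2\,\tau^*.$$

The thresholds lie on at most three segments, and along each segment a vertex enters or leaves $C$ at most once. We can therefore list all covers of positive probability and keep the best.

For any $k\ge2$, the same rounding with $z=r_jx$ on $U_j$ recovers Lovász's bound $|C|\le(k/2)\tau^*$. In both cases $C$ lies in the support of $x$. Let $y$ be an optimal solution of the dual of the fractional cover problem. By complementary slackness, $\sum_{e\ni w}y_e=1$ for every $w\in C$. An independent set $J\subseteq C$ meets each edge at most once, so $|J|\le\sum_ey_e=\tau^*$. This completes the proof of the covering theorem.

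**Proposition 3.2.** *In a $k$-partite hypergraph with $k\ge2$, one can find in polynomial time a cover $C$ with*

$$|C|\le\tfrac k2\,\tau^*\qquad\text{and}\qquad q(C)\le\alpha(C)\le\tau^*.$$

*If $\lambda$ is a positive integer and $k\ge6\lambda+8$, one can require in addition that*

$$|C|+\lambda\,q(C)\le\tfrac k2\,\tau^*. \tag{3.7}$$

The proof also gives (3.7) for even $k\ge4\lambda+6$. Some linear relation between $k$ and $\lambda$ is necessary. For even $k$, take one vertex of each color and let the edges be all sets of $k/2$ vertices. Then $\tau^*=2$ and $\tau=k/2+1$, so (3.7) forces $\lambda\le k/2-1$.

## 4. THE STRENGTH OF THE COLORED GRAPH FORMULATION

Let $H$ be the $k$-partite hypergraph whose edges are the sets $S_i$. Call a node a *terminal* if it belongs to a demand $(s,t)$ with $S_s\cap S_t=\emptyset$. Let $H_0$ consist of the sets $S_i$ of the terminals, with their union as vertex set. We assume that terminals exist, since otherwise the optimum is zero.

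Put $\rho=k/2$ if $k\ge14$, and $\rho=k/2+1$ if $3\le k\le13$. Proposition 3.2 always supplies a cover with $|C|+q(C)\le\rho\tau^*$. Measuring adjacency in $\Gamma$, rather than in a subhypergraph of $H$, can only decrease $q$ and $\alpha$. From now on we measure it in $\Gamma$.

### 4.1. From Covers to Designs

Suppose first that $C$ covers $H$. Each $S_i$ is a clique, so it meets exactly one component of $\Gamma[C]$. Label node $i$ by that component. Every component occurs as a label. If there are at least two, some edge of $G$ has ends with different labels, and adding the island of that edge to $C$ merges the two components. Thus at most $q(C)-1$ additions make $C$ connected.

Suppose next that $C$ covers $H_0$. If all nodes are terminals, the previous argument applies. Otherwise some node $i_0$ has a set $S_{i_0}$ that meets every $S_i$. For each component of $C$, choose a terminal $s$ such that $S_s$ meets the component, and add an island of $S_s\cap S_{i_0}$. The added islands lie in one clique, so the result is connected.

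In both cases we obtain a connected set $C'\supseteq C$ that meets the set of every terminal and satisfies

$$|C'|\le|C|+q(C). \tag{4.1}$$

A spanning tree of $\Gamma[C']$ is a feasible two-way design.

For a one-way design we use Pósa's argument [13]. Take a maximal path in $\Gamma[C]$ and let $u$ be one of its ends. All neighbors of $u$ lie on the path. The part of the path from $u$ to its farthest neighbor closes into a cycle, where an edge or an isolated vertex also counts as a cycle. Delete this cycle and repeat. The successive vertices $u$ are pairwise nonadjacent, so $C$ is partitioned into at most $\alpha(C)$ cycles.

Orienting these cycles uses at most $|C|$ arcs. The cycles and the vertices of $C'\setminus C$ can be joined by fewer than $\alpha(C)+q(C)$ edges, which we buy in both directions. This makes $C'$ strongly connected at cost at most

$$|C|+2q(C)+2\alpha(C). \tag{4.2}$$

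### 4.2. The Integrality Gap

Let $v$ be an optimal solution of (2.1). Taking $A=S_s$ for a terminal $s$ shows that $x_w=v(\delta(w))$ is a fractional cover of $H_0$. In the one-way case the same holds for $x_w=v(\delta^+(w))$. Hence

$$\tau^*(H_0)\le2\,\mathrm{LP}_2,\qquad \tau^*(H_0)\le \mathrm{LP}_1 .$$

Apply Proposition 3.2 to $H_0$. By (4.1), we obtain a two-way design of cost at most $2\rho\,\mathrm{LP}_2$. By (4.2), we obtain a one-way design of cost at most $(k/2+4)\mathrm{LP}_1$. When $k\ge20$, taking $\lambda=2$ lowers the latter bound to $(k/2+2)\mathrm{LP}_1$. Together with Proposition 2.3, this gives the following.

**Proposition 4.1.** *Assume unit fixed costs, all-pairs demands, and $k\ge3$.*

*(a) For two-way converters, the gap of the COLORED-GRAPH model is exactly $k$ if $k\ge14$. It always lies between $k$ and $k+2$.*

*(b) For one-way converters, the gap lies between $k/2$ and $k/2+4$. It is at most $k/2+2$ if $k\ge20$.*

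*Designs within these upper bounds can be found in polynomial time.*

### 4.3. The Best Approximation Ratio

For two-way converters we can recover a factor of two by comparing with the integer optimum. Fix a node $s$, and let $X$ be the set of islands reachable from $S_s$ in an optimal design. Then $X$ covers $H$. It is a union of at most $k$ components of the design, so

$$|X|\le \mathrm{OPT}_2+k. \tag{4.3}$$

Applying Proposition 3.2 to $H$ and using (4.1) gives a design of cost at most $\rho(\mathrm{OPT}_2+k)$. This takes polynomial time even when $k$ is part of the input.

For fixed $k$, enumeration removes the additive term. First test all designs with fewer than $10k$ converters. If one is feasible, we have found an optimum. Otherwise $|X|\ge5k$, because (4.1) gives $\mathrm{OPT}_2\le2|X|$.

Now, for each set $Y$ of $5k$ islands, apply Proposition 3.2 to the edges of $H$ missed by $Y$. Add $Y$ to the resulting cover, connect it, and keep the cheapest design found. When $Y\subseteq X$, the missed edges are covered by $X\setminus Y$. Adding $Y$ increases $|C|+q(C)$ by at most $2|Y|$. The cost is then at most

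$$10k+\rho\,(\mathrm{OPT}_2-4k)\le\rho\,\mathrm{OPT}_2,$$

since $\rho\ge5/2$. With Proposition 2.2 we reach our main statement.

**Proposition 4.2.** *Assume unit fixed costs, all-pairs demands, and two-way converters. For every fixed $k\ge14$, the RCUNDP has a deterministic polynomial $k/2$-approximation algorithm. Under the UGC, every smaller constant ratio is NP-hard to achieve. For $3\le k\le13$, ratio $k/2+1$ is achievable.*

Dividing the algorithm's value by $k/2$ gives a lower bound on the optimum. Thus, for fixed $k\ge14$, the worst case guarantee of the two-way colored graph bound can be improved by a factor of two in polynomial time. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, it cannot be improved further. Under the same assumptions, the one-way guarantee is already within an additive 4 of the best possible.

## 5. VARIANTS OF THE PROBLEM

Throughout this section converters are two-way.

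### 5.1. A Single Source

Suppose the demands join one source to all other nodes. The lower bound in (2.2) uses only demands from $p_{b_1}$, and (4.3) uses only demands from $s$. Hence Propositions 2.2 and 4.2 also hold for this version.

### 5.2. Arbitrary Demands

Keep unit costs and allow any set of demands. Define terminals and $H_0$ as before, and let $U$ be the vertex set of $H_0$. A design may now need long connections outside $U$. For these we use the following result [1, 9]: given nonnegative edge costs and a set of vertex pairs, one can find in polynomial time a forest joining all pairs whose cost is at most twice the value of the undirected cut relaxation.

Let $v$ be an optimal solution of (2.1). Write $v_{\rm in}$ for its total on edges with both ends in $U$, and $v_{\rm out}$ for the remainder. The values $v(\delta(w))$ for $w\in U$ form a fractional cover of $H_0$ of size at most $2v_{\rm in}+v_{\rm out}$. Put $\rho'=k/2$ if $k\ge20$ and $\rho'=k/2+2$ otherwise. Proposition 3.2 gives a cover $C$ of $H_0$ with

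$$|C|+2q(C)\le\rho'(2v_{\rm in}+v_{\rm out}).$$

Let $Q_1,\dots,Q_h$ be the components of $\Gamma[U]$, and put $C_j=C\cap Q_j$. The set of each terminal is a clique inside one $Q_j$, so every vertex of $Q_j$ belongs to $C_j$ or has a neighbor there. While $C_j$ is disconnected, two of its components can therefore be merged by adding at most two vertices of $Q_j$. This gives a tree $T_j$ containing $C_j$ with at most $|C_j|+2q(C_j)-3$ edges.

Contract each $Q_j$ to a vertex. Each demand with $S_s\cap S_t=\emptyset$ becomes a pair of contracted vertices, possibly equal, and $v$ is feasible for the cut relaxation of these pairs. We obtain a forest with at most $2v_{\rm out}$ edges. After pruning, all its leaves are contracted vertices, so the degrees of the contracted vertices sum to at most $2h$.

Undo the contraction. Each end of a forest edge that lies in $Q_j$ can be attached to $T_j$ with at most one more edge. The resulting design is feasible and costs at most

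$$\bigl(|C|+2q(C)-3h\bigr)+2v_{\rm out}+2h\le2\rho'v_{\rm in}+(\rho'+2)v_{\rm out}\le2\rho'\,\mathrm{LP}_2 .$$

Proposition 2.3 supplies the lower bound in the next statement.

**Proposition 5.1.** *With unit fixed costs, two-way converters, and arbitrary demands, the gap is exactly $k$ for $k\ge20$. It lies between $k$ and $k+4$ for all $k\ge3$.*

### 5.3. Location Dependent Costs

Now allow arbitrary demands and arbitrary nonnegative converter costs, with $k\ge2$. Each edge of $\Gamma$ takes the cost of its cheapest converter. We use threshold rounding, as is customary for groups of bounded size (see, e.g., [15]).

Let $v$ be an optimal fractional solution, and consider a demand with $S_s\cap S_t=\emptyset$. We claim that there are $a\in S_s$ and $b\in S_t$ such that every $a$–$b$ cut has value at least $1/(2k-1)$. Suppose not. As long as some $a\in S_s$ and $b\in S_t$ lie in the same component, delete an $a$–$b$ cut of value less than $1/(2k-1)$. Each step increases the number of components meeting $S_s\cup S_t$, so there are at most $2k-1$ steps. We have then separated $S_s$ from $S_t$ by deleting value less than 1, contrary to (2.1).

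Choose such a pair for every demand that needs a converter. The vector $(2k-1)v$ is feasible for the cut relaxation of these pairs. By [1, 9], there is a design of cost at most $(4k-2)\mathrm{LP}_2$.

For a lower bound, take $m\ge2$ blocks, each with a root and $N\ge k$ other nodes. Call all these nodes *sites*, and make converters at sites free. Add the following nodes.

i. For any two sites in one block, add a *link* node, joined to one site in color 1 and to the other in color 2. Its converter costs 1.

ii. For any two blocks $i\ne j$, and any sets $A_i,A_j$ of $k-1$ nonroot sites in these blocks, add two nodes $s,t$ and the demand $(s,t)$. Join $s$ to root $i$ and to $A_j$ in $k$ distinct colors. Join $t$ to root $j$ and to $A_i$ in the same way. Converters at $s$ and $t$ cost $mN$.

The costs satisfy the triangle inequality at every node. All islands are stars centered at sites, and the free converters merge the islands at each site.

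A design that uses a converter of type ii costs at least $mN$. Any other design must, for each demand, connect a site of $A_i$ to root $i$ or a site of $A_j$ to root $j$. Hence in every block except possibly one, at most $k-2$ sites are disconnected from the root. In either case the cost is at least $(m-1)(N-k+2)$.

For a fractional solution, buy the free converters. Give value $1/((2k-2)N)$ to each link between nonroot sites, and value $1/(2N)$ to each link at a root. Each site of $A_i$ spreads a flow of $1/(2k-2)$ equally over the $N$ nonroot sites of its block, itself included. Each of these forwards $1/(2N)$ to the root. Thus blocks $i$ and $j$ each carry half of the demand, and

$$\mathrm{LP}_2\le m\Bigl(\frac{N}{4k-4}+\frac12\Bigr).$$

Letting $m$ and $N$ grow gives the last statement.

**Proposition 5.2.** *With location dependent fixed costs, two-way converters, arbitrary demands, and $k\ge2$, the gap lies between $4k-4$ and $4k-2$. The lower bound holds under the triangle inequality.*

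## 6. SUMMARY AND CONCLUSIONS

The fixed reload cost design problem left open in [7] is NP-complete with two colors. For unit costs, all-pairs demands, two-way converters, and fixed $k\ge14$, its approximation threshold is $k/2$ under the UGC, while the colored graph model has gap $k$. Both upper bounds follow from Proposition 3.2, which shows that Lovász's bound leaves room for a charge of order $k$ on every component of the cover.

Three questions remain. First, we do not know all $k$ for which (3.7) holds with $\lambda=1$. Our proof covers $k=10$, $k=12$, and $k\ge14$. The inequality fails for $k=4$, where the triples of a four-element set have $\tau=2$ and $\tau^*=4/3$. Second, for one-way converters we have determined the gap and the threshold only up to an additive constant. Third, for arbitrary demands with unit costs, two-way converters, and $k\ge20$, we know the gap exactly but place the threshold only between $k/2$ and $k$.
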